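# Frontier estimation when the measurement error is normal on an unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic frontier models separate inefficiency from noise by assuming that the noise is normal and additive on a scale chosen by the analyst, usually the logarithmic one. We show that this scale can be left unknown. In our model an unknown increasing transformation of the output equals a frontier term, minus an inefficiency whose support starts at zero, plus a conditionally independent normal error. The error variance and the distribution of the inefficiency are unknown and may depend on the inputs in any way.

We prove that the frontier is identified if and only if the conditional distributions of the output do not all have proportional hazards. In particular, every non-constant frontier is identified.

We then consider two input levels with separated frontier values, at which the output distribution can be estimated at a polynomial rate. The inefficiency is assumed to have a finite mean and a density that is positive and $m\ge1$ times continuously differentiable near zero. Given bounds on these quantities and on the variance ratio, a minimum distance estimator converges, on the latent scale, at the rate $(\log n)^{-(m+1)/4}$ up to powers of $\log\log n$. No estimator is uniformly faster than $(\log n)^{-(m+1)/2}$. The second exponent is attained at a particular normal–half-normal model. In general the gap between the two remains open.

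**Key words:** deconvolution, entire functions, identification, stochastic frontier, transformation model

## 1 Introduction

In productivity analysis the output $Y$ of a firm is compared with the largest output $\tau(W)$ that its inputs $W$ allow. A firm may fall short of this frontier because it is inefficient, or it may only appear to do so because its output is recorded with error. Since Aigner et al. (1977) and Meeusen and van den Broeck (1977), the two causes have been separated by means of the model

$$\log Y=\log\tau(W)-U+\sigma(W)V, \tag{1.1}$$

where $U\ge0$ is the inefficiency and $V$ is standard normal.

Several parametric ingredients of this model have since been removed. Fan et al. (1996) and Kumbhakar et al. (2007) leave $\tau$ unspecified. Hall and Simar (2002) leave the law of $U$ unspecified, but need the noise to vanish asymptotically. Kneip, Simar and Van Keilegom (2012, 2015), henceforth KSV, allow a fixed unknown variance. They prove identification and obtain the rate $(\log n)^{-(m+1)/2}$ under $m$ derivatives of the inefficiency density, for any fit whose Hellinger error is polynomially small. Related results on endpoints and unknown variances are due to Goldenshluger and Tsybakov (2004), Butucea and Matias (2005), Schwarz and Van Bellegem (2010), Bertrand et al. (2019) and Leng et al. (2019). Florens et al. (2020) replace normality by symmetry.

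All these papers take as known the scale on which the noise is additive. This is a strong assumption, because a change of scale alters skewness and tail behavior, which are the features used to tell $U$ from $V$. KSV regard lognormality as essential for identification. Yet economic theory does not single out the logarithm. In the application of their 2012 paper, (1.1) is fitted to log output, so that the noise is taken to be normal on a doubly logarithmic scale.

We therefore study the model

$$\Lambda(Y)=\Lambda(\tau(W))-U+\sigma(W)V, \tag{1.2}$$

in which the increasing function $\Lambda$ is unknown as well. The law of $U$ may change arbitrarily with $W$. Such dependence is to be expected when firms choose their inputs knowing their own efficiency (see Ben-Moshe and Genesove, 2025).

At a single input level, (1.2) says nothing about the frontier, since $\Lambda$ can turn the output distribution into any other. Transformation models usually overcome this by requiring the error to be independent of some covariate, possibly after rescaling or conditioning (Horowitz, 1996; Linton et al., 2008; Chiappori et al., 2015; Kloodt, 2020). Independence also underlies the noise-free boundary model of Neumeyer et al. (2018). The result closest in spirit to ours may be that of Elbers and Ridder (1982) for duration data. There too the noise has a known shape and the transformation is unknown, but the latent heterogeneity has the same law at all covariate values. In (1.2), each new input level brings a new unknown distribution.

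We show that (1.2) is nevertheless identified, with exactly one exception: the case where the conditional laws of $Y$ have proportional hazards. This is a condition on observable quantities, and it can hold only if the frontier is constant. No smoothness is needed for this result. Under the additional conditions (A1)–(A3) below, the frontier can also be estimated at a rate that is a power of $\log n$. As in KSV, the exponent is proportional to $m+1$, although ours is half of theirs.

The reason is that convolution with a normal law produces entire functions. The curve that plots one conditional survival function against another does not depend on $\Lambda$, and we prove that it has essentially one parametrization by functions of this kind. The proof draws on Weyl's (1913) construction of a Riemann surface from germs, and on the factorization theory of entire functions (Pólya, 1926; Gross, 1972; Eremenko and Rubel, 1996). That argument gives no rate. For the rate we run a Brownian motion on a complex curve that links two competing models, in the tradition surveyed by Davis (1979).

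Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives two illustrations. All proofs are in Section 5.

## 2 Model and estimation procedure

### 2.1 The model

We observe independent copies $(W_i,Y_i)$, $i=1,\dots,n$, of a pair with $W\in\mathbb R^d$ and $Y>0$. Any other open interval of outputs reduces to this case by an increasing map.

A *structure* consists of an increasing homeomorphism $\Lambda:(0,\infty)\to\mathbb R$, positive functions $\tau$ and $\sigma$, and the conditional laws of $U$. Given $W=w$, we assume that $V$ is standard normal and independent of $U$, that $U\ge0$, and that $0$ belongs to the support of $U$.

Put $\mu(w)=\Lambda(\tau(w))$, and let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. The conditional *survival* function of $Y$ is

$$F_w(y)=G_w(\Lambda(y)),\qquad G_w(x)=E\Big[\bar\Phi\Big(\frac{x-\mu(w)+U}{\sigma(w)}\Big)\,\Big|\,W=w\Big]. \tag{2.1}$$

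Let $\mathcal W$ be a set of inputs at which the law of the data determines $F_w$. Examples are atoms of $W$, and support points at which $w\mapsto F_w$ is continuous. Two structures are *equivalent* if they give the same $F_w$ for all $w\in\mathcal W$.

For $\alpha>0$ and $\beta\in\mathbb R$, replacing $(\Lambda,\sigma,U)$ by $(\alpha\Lambda+\beta,\alpha\sigma,\alpha U)$ gives an equivalent structure with the same $\tau$. This is merely a choice of origin and unit on the latent scale.

### 2.2 The estimator

Let $w_0$ be the input level of interest, and let $w_1$ be a second level at which the frontier is different. We fix origin and unit by $\mu(w_0)=0$ and $\sigma(w_0)=1$. We write $F_j,G_j,\mu_j,\sigma_j$ for the quantities at $w_j$.

For an integer $m\ge1$ and a constant $B\ge2$, let $\Theta$ be the class of structures that satisfy the following conditions.

**(A1)** $B^{-1}\le\sigma_1\le B$ and $B^{-1}\le|\mu_1|\le B$.

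**(A2)** For $j=0,1$, we have $E(U\mid W=w_j)\le B$. On $[0,1/B]$ the conditional law of $U$ has an $m$ times continuously differentiable density $f_j$, with $f_j(0)\ge1/B$ and $|f_j^{(k)}|\le B$ for $0\le k\le m$.

Nothing is assumed about $\Lambda$. Let $\widehat F_j$ be the empirical survival function of the $n_j$ outputs with $\|W_i-w_j\|\le b$. Our estimator is any $\widehat\theta\in\Theta$ that minimizes

$$\max_{j=0,1}\|F_j^{\theta}-\widehat F_j\|_\infty \tag{2.2}$$

to within $1/n$. It yields $\widehat\Lambda$, $\widehat\tau(w_0)$ and $\widehat\tau(w_1)$.

The infimum of (2.2) depends on the outputs only through their ranks. A measurable version is therefore obtained by fixing one fit for each of the finitely many rank patterns and carrying it over to the data by a piecewise linear map. We do not study the computation of $\widehat\theta$.

When $w_0$ and $w_1$ are atoms and $b=0$, we also obtain a confidence interval. Let $J_n$ be the convex hull of the values $\tau^\theta(w_0)$ over all $\theta\in\Theta$ with

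$$\|F_j^\theta-\widehat F_j\|_\infty\le\{\log(4/\alpha)/(2n_j)\}^{1/2},\qquad j=0,1.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $J_n$ has coverage at least $1-\alpha$ on $\Theta$ for every $n$.

## 3 Identification and asymptotic results

We say that *hazards are proportional* if $\log F_{w'}(y)/\log F_w(y)$ does not depend on $y$, for all $w,w'\in\mathcal W$. The first theorem uses only the assumptions of Section 2.1.

**Theorem 3.1**

*a) If hazards are not proportional, then any two equivalent structures satisfy $\tilde\Lambda=\alpha\Lambda+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. For all $w\in\mathcal W$ they also satisfy*

$$\tilde\tau(w)=\tau(w),\qquad\tilde\sigma(w)=\alpha\sigma(w),\qquad \mathcal L(\tilde U\mid W=w)=\mathcal L(\alpha U\mid W=w).$$

*b) If hazards are proportional, then $\tau$ is constant on $\mathcal W$, and there are equivalent structures with a continuum of different frontiers.*

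*In particular, every frontier that is not constant on $\mathcal W$ is identified.*

**Remark 3.1** The set $\mathcal W$ may have just two points. The proof also shows that under proportional hazards the constant ratio equals $\sigma^2(w)/\sigma^2(w')$. With homoscedastic noise, the model is thus identified unless all the $F_w$ coincide.

The normal error determines the scale even when there is no boundary.

**Theorem 3.2** *Consider structures $\Lambda(Y)=X+\sigma(W)V$, with $\Lambda$, $\sigma$ and $V$ as above. Assume that, given $W=w$, the variable $X$ is independent of $V$ and $P(X>x\mid W=w)=O(e^{-c_wx^2})$ as $x\to\infty$, for some $c_w>0$. Suppose that for some $w_0,w_1\in\mathcal W$ no nonzero polynomial vanishes on the curve $\{(F_{w_0}(y),F_{w_1}(y)):y>0\}$. Then $\Lambda$ is identified within this class up to an increasing affine map.*

We return to the class $\Theta$. The next theorem is the quantitative form of Theorem 3.1.

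**Theorem 3.3** *There are constants $C$ and $L_0$, depending only on $m$ and $B$, with the following property. If $\theta,\tilde\theta\in\Theta$ and $\max_j\|F_j-\tilde F_j\|_\infty\le e^{-L}$ with $L\ge L_0$, then*

$$\sup_{y:\,|\Lambda(y)|\le B}|\tilde\Lambda(y)-\Lambda(y)|+\max_{j=0,1}\big|\Lambda(\tilde\tau(w_j))-\Lambda(\tau(w_j))\big|\le C\Big\{\frac{(\log L)^{27}}{L^{1/4}}\Big\}^{m+1}.$$

As in Theorem 3.5 of KSV (2012), every fit in $\Theta$ with a polynomially small error inherits a logarithmic rate. For our estimator the following design condition suffices.

**(A3)** One of the following holds for $j=0,1$.

- (i) $P(W=w_j)\ge1/B$, and $b=0$.
- (ii) On the ball of radius $1/B$ around $w_j$, the input $W$ has a density of at least $1/B$, and $\|F_w-F_j\|_\infty\le B\|w-w_j\|^s$ for some $s\in(0,1]$. The bandwidth is $b=n^{-1/(2s+d)}$.

**Theorem 3.4** *Assume (A1)–(A3), and put $r_n=\{(\log\log n)^{27}(\log n)^{-1/4}\}^{m+1}$. There is a constant $C$ such that*

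$$\sup_{y:\,|\Lambda(y)|\le B}|\widehat\Lambda(y)-\Lambda(y)|+\max_{j=0,1}\big|\Lambda(\widehat\tau(w_j))-\Lambda(\tau(w_j))\big|\le Cr_n$$

*with probability tending to one, uniformly over all distributions that satisfy the assumptions with the same constants. If $\Lambda$ has a positive derivative at $\tau(w_j)$, then $\widehat\tau(w_j)-\tau(w_j)=O_P(r_n)$.*

For the lower bound we start from a classical model. Let $\theta_*$ be the structure with $\Lambda=\log$, $\sigma\equiv1$, and $U$ standard half-normal and independent of $W$. Its frontier is given by any bounded measurable $\mu$ with $\mu(w_0)=0\ne\mu(w_1)$.

**Theorem 3.5** *Fix the law of $W$, and let $B$ be sufficiently large, depending on $m$ and $\mu$.*

*a) There are $c>0$ and $\theta_n\in\Theta$ with the following properties. The total variation distance between the laws of the sample under $\theta_*$ and $\theta_n$ tends to zero, and the two values of $\tau(w_0)$ differ by at least $2s_n$, where*

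$$s_n=c\{(\log\log n)(\log n)^{-1/2}\}^{m+1}.$$

*Hence every estimator $T_n$ satisfies*

$$\liminf_{n\to\infty}\max_{\theta\in\{\theta_*,\theta_n\}}P_\theta\big(|T_n-\tau^\theta(w_0)|\ge s_n\big)\ge\tfrac12 .$$

*The same holds when the error is measured on the scale $\Lambda^\theta$.*

*b) If the data come from $\theta_*$ and (A3) holds, then*

$$\widehat\tau(w_0)-\tau(w_0)=O_P\big(\{(\log\log n)^3(\log n)^{-1/2}\}^{m+1}\big).$$

*In case (i) the length of $J_n$ obeys the same bound.*

**Remark 3.2** By part a), any interval with coverage $1-\alpha$ on $\Theta$ has length at least $2s_n$ with $\theta_*$-probability at least $1-2\alpha-o(1)$. For $\alpha<1/2$ the length of $J_n$ is therefore optimal at $\theta_*$, up to powers of $\log\log n$. Over the whole class we have only shown that the minimax exponent lies between $(m+1)/4$ and $(m+1)/2$. The powers of $\log\log n$ have not been optimized, and the bounds are not meant to describe samples of practical size.

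## 4 Illustrations

**Example 1: the exceptional case.** Let $\log Y$ be $N(0,2)$ at $w_0$, with no inefficiency. At $w_1$ let $\log Y=V-|V'|$, with $V$ and $V'$ independent standard normal. Both frontiers equal $1$. Since $V-|V'|=\min(V+V',V-V')$, we have

$$P(V-|V'|>x)=\bar\Phi(x/\sqrt2)^2, \tag{4.1}$$

so that $F_{w_1}=F_{w_0}^2$. The construction in the proof of Theorem 3.1 b) shows that every constant frontier $\tilde\tau\ge1$ explains these data equally well. If the frontier at $w_1$ is moved by any amount, the whole structure becomes identified.

**Example 2: ordinal outcomes.** Test scores are reported on conventional scales, and comparisons of group means can change substantially under increasing transformations (Bond and Lang, 2013). Suppose that on some scale the score is the sum of an ability $X$ and a normal error, and that two groups satisfy the conditions of Theorem 3.2. That scale is then determined by the data. So is the sign of $E(X\mid W=w_1)-E(X\mid W=w_0)$, if these means exist. No repeated measurement is needed.

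## 5 Appendix

Let $G(x)=E\bar\Phi((x-X)/\sigma)$ for some random variable $X$. Since $|\phi(x+iy)|\le e^{y^2/2}$, the function $G$ is entire, and

$$|G'(x+iy)|\le\sigma^{-1}e^{y^2/2\sigma^2},\qquad|G(x+iy)|\le(1+|y|/\sigma)e^{y^2/2\sigma^2}. \tag{5.1}$$

On the real line $G'<0$. If $X=\mu-U$ as in Section 2.1, then for every $\delta>0$ the value $G(x)$ lies between $P(U\le\delta)\bar\Phi((x-\mu+\delta)/\sigma)$ and $\bar\Phi((x-\mu)/\sigma)$. Hence

$$\log G(x)=-\frac{(x-\mu)^2}{2\sigma^2}+o(x),\qquad x\to\infty. \tag{5.2}$$

Write $M(r,f)=\max_{|z|=r}|f(z)|$. We use three classical facts about entire functions.

**(F1)** (Levin, 1964, Chapter I.) Let $f\not\equiv0$ and $\log M(r,f)=O(r^2)$. The indicator $h_f(t)=\limsup_{r\to\infty}r^{-2}\log|f(re^{it})|$ is finite and continuous, and $\log|f(re^{it})|\le(h_f(t)+o(1))r^2$ uniformly in $t$. We have $h_f(0)+h_f(\pi/2)\ge0$. If $h_f\le0$ at both ends of an interval shorter than $\pi/2$, then $h_f\le0$ on that interval.

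**(F2)** (Pólya, 1926; Clunie, 1970.) For $0<\eta<1$ there is $c_\eta>0$ such that $M(r,\Gamma\circ a)\ge M(c_\eta M(\eta r,a),\Gamma)$ whenever $\Gamma$ and $a$ are entire and $a(0)=0$.

**(F3)** (Wiman's theorem; Levin, 1964, Chapter I.) A non-constant entire function $\Gamma$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|u|=r}|\Gamma(u)|=\infty$.

### 5.1 Identification

The first lemma is an analogue of Lüroth's theorem. It is close to the results on common right factors of Eremenko and Rubel (1996).

**Lemma 5.1** *Let $\mathbf G,\tilde{\mathbf G}:\mathbb C\to\mathbb C^2$ be non-constant holomorphic maps. Suppose that $\mathbf G=\tilde{\mathbf G}\circ S$ on $\mathbb R$, where $S$ is real analytic with $S'>0$. Then there are entire functions $a,\tilde a$ and a holomorphic map $\Gamma:\mathbb C\to\mathbb C^2$ with*

$$\mathbf G=\Gamma\circ a,\qquad\tilde{\mathbf G}=\Gamma\circ\tilde a,\qquad a=\tilde a\circ S\ \text{ on }\mathbb R.$$

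**Proof.** We use the local theory of analytic curves (Chirka, 1989). The image of a non-constant holomorphic germ from $\mathbb C$ to $\mathbb C^2$ is an irreducible germ of a curve. Each irreducible germ has an injective holomorphic parametrization $\psi$, through which every holomorphic map into the germ factors holomorphically. Two distinct irreducible germs at a point meet, locally, only in that point.

Let $\mathcal R$ be the set of pairs consisting of a point of $\mathbb C^2$ and an irreducible germ of a curve at that point. The maps $t\mapsto(\psi(t),\text{image germ of }\psi\text{ at }t)$ are compatible charts, and $\mathcal R$ is Hausdorff. Its components are therefore Riemann surfaces, and the projection $\mathrm{pr}:\mathcal R\to\mathbb C^2$ is holomorphic.

Attaching the image germ to each point lifts $\mathbf G$ and $\tilde{\mathbf G}$ to holomorphic maps $A,\tilde A:\mathbb C\to\mathcal R$. Since $S$ extends to a local biholomorphism near each real point, $A=\tilde A\circ S$ on $\mathbb R$. So both lifts take their values in the same component.

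The universal cover of this component is not the disc, by Liouville's theorem applied to a lift of $A$. It is not the sphere, because $\mathrm{pr}$ is not constant. By uniformization there is thus a covering map $\varpi$ from $\mathbb C$ onto the component. Lift $\tilde A$ to $\tilde a$, and lift $A$ to $a$ with $a(0)=\tilde a(S(0))$. Uniqueness of lifts gives $a=\tilde a\circ S$ on $\mathbb R$. Take $\Gamma=\mathrm{pr}\circ\varpi$. □

**Lemma 5.2** *Let $G(x)=E\bar\Phi((x-X)/\sigma)$, with $\nu:=-h_G(0)>0$. Suppose that $G=\Gamma\circ a$, where $\Gamma$ and $a$ are entire and $a$ is not affine. Then $a(x)$ converges, as $x\to+\infty$, to a zero $u_0$ of $\Gamma$. If $k$ is the multiplicity of this zero, then $\Gamma$ is a polynomial of degree at most $k/(2\sigma^2\nu)$.*

**Proof.** Suppose first that $a$ is a polynomial of degree $p\ge2$. For large $z$ there is $z'=e^{2\pi i/p}z+O(1)$ with $a(z')=a(z)$, and hence $G(z')=G(z)$. By (F1), $h_G(t)\le h_G(t+2\pi/p)$ for all $t$, so $h_G$ has period $2\pi/p$.

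We have $h_G(0)<0$, while $h_G(\pi)=0$ because $G(-\infty)=1$. Thus $p$ is odd and $h_G(\pm\pi/p)=0$. Since $\pi/p<\pi/2$, (F1) gives $h_G\le0$ on $[-\pi/p,\pi/p]$, and so everywhere. This contradicts $h_G(\pi/2)\ge\nu$.

Hence $a$ is transcendental. After a translation we may assume $a(0)=0$. Since $M(r,a)$ outgrows every power of $r$, (F2) and (5.1) show that $\Gamma$ has order zero. The set $a(\mathbb R)$ is connected and $|\Gamma|\le1$ on it, so it is bounded by (F3).

The limit points of $a(x)$ as $x\to+\infty$ form a nonempty connected set of zeros of $\Gamma$. This set is a single point $u_0$. Then $|a(x)-u_0|^k/G(x)$ has a positive finite limit.

Let $p\ge1$ be an integer not exceeding the degree of $\Gamma$, which may be infinite. Then $M(r,\Gamma)\ge cr^p$ for large $r$. Using (F2) and (5.1), and letting $\eta\to1$, we obtain

$$\limsup_{r\to\infty}r^{-2}\log M(r,a)\le\frac1{2\sigma^2p}.$$

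By (F1),

$$\frac\nu k=-h_{a-u_0}(0)\le h_{a-u_0}(\pi/2)\le\frac1{2\sigma^2p}.$$

So $p\le k/(2\sigma^2\nu)$. □

**Proof of Theorem 3.2.** Take two equivalent structures and put $S=\tilde\Lambda\circ\Lambda^{-1}$. The latent survival functions satisfy $G_j=\tilde G_j\circ S$ for $j=0,1$. In particular $S=\tilde G_0^{-1}\circ G_0$ is real analytic with $S'>0$.

Apply Lemma 5.1 to $(G_0,G_1)$ and $(\tilde G_0,\tilde G_1)$, and write $\Gamma=(\Gamma_0,\Gamma_1)$. The tail assumption makes all four indicators negative at $0$. If $a$ or $\tilde a$ is not affine, then $\Gamma_0$ and $\Gamma_1$ are polynomials by Lemma 5.2. Two polynomials in one variable are algebraically dependent, which contradicts the hypothesis. So $a$ and $\tilde a$ are affine, and hence so is $S$. □

**Proof of Theorem 3.1.** a) Choose $w_0,w_1$ whose hazards are not proportional, and proceed as in the previous proof. By (5.2), each latent survival function now has $\nu=1/(2\sigma^2)$, with its own $\sigma$.

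If $a$ or $\tilde a$ is not affine, Lemma 5.2 gives $\Gamma_j(u)=c_j(u-u_0)^{k_j}$, with the same $u_0$ for $j=0,1$. Then $F_1^{k_0}=cF_0^{k_1}$, and letting $y\to0$ shows that $c=1$. This contradicts the choice of $w_0$ and $w_1$.

Hence $S(x)=\alpha x+\beta$, and $G_w(x)=\tilde G_w(\alpha x+\beta)$ for all $w\in\mathcal W$. By (5.2), $\tilde\sigma=\alpha\sigma$ and $\tilde\mu=\alpha\mu+\beta$, so that $\tilde\tau=\tau$. Dividing the characteristic functions by that of the noise gives the claim about $U$.

b) Fix $w_0$. On $\mathbb R$ we have $G_w=G_{w_0}^{\gamma_w}$ with $\gamma_w>0$. By (5.2), $\gamma_w=\sigma^2(w_0)/\sigma^2(w)$ and $\mu(w)=\mu(w_0)$. So $\tau$ is constant.

The function $G_{w_0}$ has a complex zero. Otherwise Hadamard's theorem would make $\log G_{w_0}$ a polynomial, and this polynomial would tend to $0$ at $-\infty$ without being constant. Let $k$ be the multiplicity of such a zero. Taking residues there in

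$$G_w'/G_w=\gamma_w\,G_{w_0}'/G_{w_0}$$

shows that $k_w=\gamma_wk$ is a positive integer. Thus $F_w=F^{k_w}$, where $F=F_{w_0}^{1/k}$.

Now let $U^*\ge0$ be any variable independent of $V$ with $0$ in its support. Let $G^*$ be the survival function of $V-U^*$, and put $\tilde\Lambda=(G^*)^{-1}\circ F$. Given $W=w$, the variable $\tilde\Lambda(Y)$ has survival function $(G^*)^{k_w}$. It is therefore distributed as

$$\min_{i\le k_w}(V_i-U_i^*)=\bar V-\max_{i\le k_w}(U_i^*+\bar V-V_i),$$

where the $(V_i,U_i^*)$ are independent copies and $\bar V$ is the mean of the $V_i$.

The maximum is independent of $\bar V\sim N(0,1/k_w)$. It is nonnegative and has $0$ in its support. We have thus constructed an equivalent structure with frontier $F^{-1}(P(V>U^*))$. The probability $P(V>U^*)$ can take any value in $(0,1/2]$. □

### 5.2 Rates of convergence

**Proof of Theorem 3.3.** The constants $c$, $C$ and those in $O(\cdot)$ depend only on $m$ and $B$, and $L$ is large. Put

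$$\ell=\log L,\qquad R=L^{1/4}\ell^{-7},\qquad\rho=R/(4\ell^{20}),\qquad S=\tilde G_0^{-1}\circ G_0 .$$

The function $S$ is close to the identity far out on the positive axis. Our task is to carry this information back to the origin. Steps 1 and 2 use only that $R\to\infty$ and $R^2=o(L)$.

*Step 1: expansions in a sector.* By Fubini's theorem,

$$G_j(z)=\frac1{\sigma_j}\phi\Big(\frac{z-\mu_j}{\sigma_j}\Big)\int_0^\infty e^{-zu/\sigma_j^2}\psi_j(u)\,du,\qquad\psi_j(u)=e^{(2\mu_ju-u^2)/2\sigma_j^2}P(U\le u\mid W=w_j).$$

KSV use a factorization of this kind on the real line. By (A2), $\psi_j(u)=\sum_{k=1}^mb_{jk}u^k+O(u^{m+1})$ for all $u\ge0$, with bounded coefficients and $b_{j1}=f_j(0)$.

Integrate term by term. In any fixed sector $|\arg z|\le t<\pi/2$, for large $|z|$, the function $G_j$ has no zeros and $H_j=-\log G_j$ satisfies

$$H_j(z)=\frac{(z-\mu_j)^2}{2\sigma_j^2}+2\log z+\sum_{k=0}^{m-1}c_{jk}z^{-k}+O(|z|^{-m}), \tag{5.3}$$

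with bounded real $c_{jk}$. By Cauchy's estimates this expansion may be differentiated. The same holds for $\tilde H_j$.

For large constants $x_0$ and $x_1\ge x_0+2$, define the closed convex sectors

$$\Sigma_i=\{z:|\arg(z-x_i)|\le2\pi/5\},\qquad i=0,1.$$

On $\Sigma_0$ the moduli of $G_j,G_j',\tilde G_j,\tilde G_j'$ lie between $e^{-C|z|^2}$ and $e^{C|z|^2}$. We need four further consequences of (5.3).

(a) The functions $(2H_0)^{1/2}$ and $(2\tilde H_0)^{1/2}$ equal $z+o(1)$ and have derivative $1+o(1)$. So $\tilde H_0$ is injective on $\Sigma_0$. By Rouché's theorem, $S$ extends holomorphically to large $z$ in each of the above sectors, with $\tilde H_0\circ S=H_0$ and $|S(z)-z|<1$. In particular $S(\Sigma_1)\subset\Sigma_0$.

Put $v=z(S(z)-z)$ and $s=1/z$. Then (5.3) gives $v=O(1)$ and

$$v+\tfrac12s^2v^2+2\log(1+s^2v)+\sum_{k<m}s^k\{\tilde c_{0k}(1+s^2v)^{-k}-c_{0k}\}=O(|s|^m).$$

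The left side is holomorphic in $(s,v)$, with $v$-derivative $1+O(|s|^2)$. By the implicit function theorem there are bounded $d_1,\dots,d_m$ with

$$S(z)=z+\sum_{k=1}^md_kz^{-k}+O(|z|^{-m-1}). \tag{5.4}$$

(b) Let $r=H_1'/H_0'$ and $\tilde r=\tilde H_1'/\tilde H_0'$ be the hazard ratios. By (5.3) and (A1), the function $\tilde\mu_1/(1-\tilde\sigma_1^2\tilde r(z))$ equals $z+O(1)$, so its derivative is $1+O(1/|z|)$. Since $\Sigma_0$ is convex,

$$|\tilde r(\zeta)-\tilde r(\zeta')|\ge c\,\frac{|\zeta-\zeta'|}{|\zeta||\zeta'|},\qquad\zeta,\zeta'\in\Sigma_0. \tag{5.5}$$

(c) We have $H_0-\sigma_1^2H_1=\mu_1z+O(\log|z|)$, and $\operatorname{Re}z\ge c|z|$ on $\Sigma_0$. The number $c_0=\min_j\tilde G_j(x_0)$ is bounded below by a positive constant. We can therefore fix $x_1$ so large that, for $z\in\Sigma_1$, the numbers $|G_0(z)|$ and $|G_1(z)|$ are never both in $[c_0/2,2]$.

(d) If $3\pi/10\le\arg z\le2\pi/5$ and $|z|\ge C$, then $\log|G_0(z)|\ge c|z|^2$. If moreover $G_0(z)=\tilde G_0(\zeta)$, then (5.1) gives $|\zeta|\ge c|z|$. The same holds with the roles of $z$ and $\zeta$ exchanged.

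*Step 2: the discrepancy is small near the real axis and in the sector.* By (A2), $-\tilde G_0'(x)\ge ce^{-(|x|+1)^2/2}$ on $\mathbb R$, and likewise for $G_0$. The bound on the mean of $U$ makes $\tilde G_0(x)$ tend to $1$ as $x\to-\infty$, uniformly over $\Theta$. Hence $-C\le S\le4R+1$ on $[-B-1,4R]$.

Let $S^\circ=\tilde\Lambda\circ\Lambda^{-1}$ and $D=G_1-\tilde G_1\circ S$. By hypothesis $|G_j-\tilde G_j\circ S^\circ|\le e^{-L}$. Using this first for $j=0$ and then for $j=1$, we get

$$|S-S^\circ|+|D|\le e^{CR^2-L}\le e^{-L/2}\quad\text{on }[-B-1,4R]. \tag{5.6}$$

By the inverse function theorem, $S$ is holomorphic and bounded within a distance $4r_0$ of $[-B,x_1+1]$, for a small constant $r_0>0$. Let

$$\mathcal U=\{z:\operatorname{dist}(z,[-B,R])\le r_0\}\cup\{z\in\Sigma_1:|z|\le R\}.$$

Recall the two-constants theorem. If a holomorphic function is bounded by $M$ in a domain, and by $\delta\le M$ on a part of the boundary of harmonic measure at least $\omega$, then it is bounded by $\delta^\omega M^{1-\omega}$.

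Apply this to $D$ in discs of radius $4r_0$ centered on $[-B,x_1+1]$, and in the domains $\{s/2<|z|<2s,\ |\arg z|<9\pi/20\}$ with $x_1\le s\le2R$. All these domains are cut along the real axis. In each of them $|D|\le e^{CR^2}$, and by scale invariance the relevant harmonic measures are bounded below. With Cauchy's estimate we obtain

$$|D|+|D'|\le e^{-cL}\quad\text{on }\mathcal U. \tag{5.7}$$

*Step 3: good points.* Define two entire functions on $\mathbb C^2$ by

$$D_1(z,\zeta)=G_1(z)-\tilde G_1(\zeta),\qquad D_2(z,\zeta)=G_1'(z)\tilde G_0'(\zeta)-\tilde G_1'(\zeta)G_0'(z).$$

At $(z,S(z))$ they equal $D(z)$ and $\tilde G_0'(S(z))D'(z)$. So both are at most $e^{-cL}$ in modulus there when $z\in\mathcal U$.

Call $(z,\zeta)$ *good* if

$$G_0(z)=\tilde G_0(\zeta),\qquad|z|^2+|\zeta|^2\le R^2,\qquad\max_i|D_i(z,\zeta)|\le e^{-\ell R^2}.$$

We claim that

$$(z,\zeta)\text{ good},\ \ z\in\Sigma_1,\ \ \zeta\ne S(z)\quad\Longrightarrow\quad\zeta\notin\Sigma_0\cup(-\infty,x_0]. \tag{5.8}$$

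If $\zeta\in(-\infty,x_0]$, then both $\tilde G_j(\zeta)$ lie in $[c_0,1]$, which contradicts (c).

Suppose next that $\zeta\in\Sigma_0$. Since $r=G_1'G_0/(G_0'G_1)$, the bounds of Step 1 give $|r(z)-\tilde r(\zeta)|\le e^{(C-\ell)R^2}$. The same bound holds with $S(z)$ in place of $\zeta$. By (5.5), $|\zeta-S(z)|\le e^{-\ell R^2/2}$. The difference $\tilde H_0(\zeta)-\tilde H_0(S(z))$ is then a multiple of $2\pi i$ of modulus less than $1$, so it vanishes. By (a), $\zeta=S(z)$. This proves (5.8).

*Step 4: Brownian motion stays on good points.* Fix $x_*\in[-B,B]$. Consider the analytic curve

$$\{(z,\zeta):G_0(z)=\tilde G_0(\zeta),\ |z|^2+|\zeta|^2<4R^2\}.$$

Let $K$ be the graph of $S$ over the disc $|z-x_*|\le r_0$. Let $\mathcal X$ be the component of the normalization of the curve that contains $K$. This is a Riemann surface, and $(z,\zeta)$ maps it properly into the ball. We write $|p|^2=|z(p)|^2+|\zeta(p)|^2$ and give $\mathcal X$ the metric $|dz|^2+|d\zeta|^2$.

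The functions $G_0$ and $\tilde G_0$ take each value $v$ at most $CR^2$ times in the disc of radius $2R$. This follows from (5.1) and Jensen's formula, centered at whichever of the points $0$ and $1$ satisfies $|G_0-v|\ge c(1+|v|)$, and likewise for $\tilde G_0$. The area of $\mathcal X$ is the sum of the areas of its two projections, counted with multiplicity. Hence

$$\operatorname{Area}(\mathcal X)\le CR^4. \tag{5.9}$$

Let $p_0=(x_*,S(x_*))$, and let $g$ be the Green function of $\mathcal X$ with a unit logarithmic pole at $p_0$. It is dominated by the positive superharmonic function $\log(4R/|z-x_*|)$. So $g\le\ell$ on $\partial K$.

For $i=1,2$, the function $u_i=\ell R^2-\log|D_i|$ is nonnegative and superharmonic on $\mathcal X$, or identically infinite. It is at least $cL$ on $K$. The minimum principle, applied on an exhaustion of $\mathcal X$, gives $u_i\ge(cL/\ell)g$ outside $K$. A point with $|p|\le R$ that is not good has $u_i<2\ell R^2$ for some $i$. It therefore satisfies

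$$g(p)\le\lambda:=C\ell^2R^2/L .$$

Let $p_t=(z_t,\zeta_t)$ be Brownian motion on $\mathcal X$ for our metric, started at $p_0$. We use the following standard properties.

- Each of $z_t$ and $\zeta_t$ is a time change of a stopped planar Brownian motion.
- The process $|p_t|^2-2t$ is a martingale.
- The motion is transient, so $|p_t|\to2R$ at the end of its lifetime.
- The expected time spent in a set is $\pi^{-1}$ times the integral of $g$ over that set.

Let $T_R$ be the first time at which $|p_t|=R$, and $T_\lambda$ the first time at which $g(p_t)\le\lambda$. Put $\mathcal B=\{T_\lambda\le T_R\}$. Outside $\mathcal B$, the path consists of good points up to time $T_R$.

On $\mathcal B$, continue from $T_\lambda$ until $g$ reaches $2\lambda$ or the lifetime ends, and call this time $T'$. During this period $g(p_t)$ is a nonnegative martingale, so the lifetime ends first with conditional probability at least $1/2$. Thus, on $\mathcal B$,

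$$2E(T'-T_\lambda\mid\mathcal F_{T_\lambda})\ge\tfrac12(2R)^2-R^2=R^2 .$$

All this time is spent in $\{g\le2\lambda\}$, and the expected total time in that set is at most $2\lambda\operatorname{Area}(\mathcal X)/\pi$. By (5.9),

$$P(\mathcal B)\le C\lambda R^2\le C\ell^{-26}. \tag{5.10}$$

*Step 5: the path returns to the graph of $S$.* Let $T$ be the first time at which $z_t$ lies on the real half-line $[\rho,\infty)$. We show that

$$P\big(T<T_R,\ \zeta_T=S(z_T)\big)\ge1-C/\ell. \tag{5.11}$$

We need two estimates for planar Brownian motion in a sector of opening $\alpha\le2\pi$. The motion starts at distance $s$ from the apex, and the sector is truncated at distance $s'\ge2s$. Both estimates follow by mapping the truncated sector onto a half-disc.

- The probability of leaving through the circular arc is at most $C(s/s')^{\pi/\alpha}$.
- For a start on the bisector, the probability of leaving through a sub-arc with fixed angles is at least $c(s/s')^{\pi/\alpha}$.

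Let $\mathcal A$ be the event that $T$ occurs before $|z_t|$ reaches $\ell^2\rho$ and before $|\zeta_t|$ reaches $\ell^4\rho$. By the first estimate with $\alpha=2\pi$, the probability that $|z_t|$ reaches $\ell^2\rho$ before $T$ is at most $C/\ell$.

As long as $|z_t|\le\ell^2\rho$, (d) shows that $\zeta_t$ avoids the ray $\{se^{i\pi/3}:s\ge C\ell^2\rho\}$. So the probability that $|\zeta_t|$ reaches $\ell^4\rho$ during that period is also at most $C/\ell$. Hence $P(\mathcal A)\ge1-C/\ell$, and $T<T_R$ on $\mathcal A$.

It remains to bound the probability of $\mathcal N=\mathcal A\cap\{\zeta_T\ne S(z_T)\}$. We compare two sectors of different openings, as in the Denjoy–Carleman–Ahlfors theorem.

Let $T''$ be the first time after $T$ at which $z_t$ reaches the boundary of $\Sigma_1\cap\{|z-x_1|\le R/4\}$, or $T_R$ if that comes earlier. Let $\mathcal E$ be the event that either $T''=T_R$, or $z_{T''}$ lies on the circular arc with $\arg(z_{T''}-x_1)\in[\pi/3,2\pi/5]$. If the planar Brownian motion behind $z_t$ is continued beyond $T_R$ and leaves through this sub-arc, then $\mathcal E$ occurs. The second estimate, with $\alpha=4\pi/5$, gives

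$$P(\mathcal N\cap\mathcal E)\ge c\,(\ell^{-20})^{5/4}P(\mathcal N)=c\,\ell^{-25}P(\mathcal N).$$

On $\mathcal N\cap\mathcal E$ we have $|\zeta_{T''}|\ge cR$. This follows from $|p_{T''}|=R$ in the first case and from (d) in the second.

On $\mathcal N$, the set of times $t\in[T,T'']$ with $\zeta_t=S(z_t)$ is closed. It is also open in $[T,T'']$, because $\tilde G_0$ is locally injective at points of $\Sigma_0$. It does not contain $T$, so it is empty.

By (5.8), on $(\mathcal N\cap\mathcal E)\setminus\mathcal B$ the path $\zeta_t$, $T\le t\le T''$, avoids $\Sigma_0\cup(-\infty,x_0]$. It therefore stays in a sector of opening $3\pi/5$, while its modulus grows from at most $\ell^4\rho$ to at least $cR$. By the first estimate this has probability at most $C(\ell^{-16})^{5/3}$. With (5.10),

$$P(\mathcal N)\le C\ell^{25}\big(\ell^{-80/3}+\ell^{-26}\big)\le C/\ell .$$

This proves (5.11).

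*Step 6: conclusion.* For $0\le k\le m$ put

$$\Psi_k(z,\zeta)=z^k(\zeta-z)-\sum_{i=1}^kd_iz^{k-i}.$$

We claim that, for $\delta\ge\rho^{k-m-1}$,

$$\sup_{x\ge\rho}|\Psi_k(x,S(x))|\le\delta\quad\Longrightarrow\quad\sup_{|x|\le B}|\Psi_k(x,S(x))|\le C\delta. \tag{5.12}$$

The function $\log^+(|\Psi_k|/\delta)$ is subharmonic on $\mathcal X$ and at most $C\ell$. It vanishes at $p_T$ on the event in (5.11). Optional stopping at $T\wedge T_R$ bounds its value at $p_0$ by $C\ell\cdot C/\ell$. Since $x_*$ was arbitrary, (5.12) follows.

We now show by downward induction that $|d_k|\le C\rho^{k-m-1}$. Suppose that this holds for all indices in $\{k+1,\dots,m\}$. By (5.4), for $x\ge\rho$,

$$|\Psi_k(x,S(x))|\le\sum_{i=k+1}^m|d_i|x^{k-i}+Cx^{k-m-1}\le C\rho^{k-m-1}.$$

If $k\ge1$, then $\Psi_k(0,S(0))=-d_k$, and (5.12) completes the induction step. For $k=0$ the same argument gives $|S(x)-x|\le C\rho^{-m-1}$ on $[-B,B]$. By (5.6), this is the asserted bound on $\tilde\Lambda-\Lambda$.

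Exchanging $\theta$ and $\tilde\theta$, and evaluating at $y=\tilde\tau(w_0)$, gives the bound for the frontier at $w_0$. Finally, exchange $w_0$ and $w_1$ and renormalize. This preserves (A1) and (A2) with $B^{m+2}$ in place of $B$, and gives the bound at $w_1$. □

**Proof of Theorem 3.4.** Given which observations fall in the window around $w_j$, their outputs are independent and identically distributed.

In case (i) their survival function is $F_j$, and $n_j\ge cn$ with probability tending to one. In case (ii) it is within $Bb^s$ of $F_j$, and $n_j\ge cnb^d$ with probability tending to one.

By the Dvoretzky–Kiefer–Wolfowitz inequality there is $\kappa\in(0,1/2)$ such that $\max_j\|\widehat F_j-F_j\|_\infty\le n^{-\kappa}/3$ with probability tending to one, uniformly. On this event $\max_j\|F_j^{\widehat\theta}-F_j\|_\infty\le n^{-\kappa}$ for large $n$. Apply Theorem 3.3 with $L=\kappa\log n$. □

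### 5.3 The normal–half-normal model

**Proof of Theorem 3.5 a).** We perturb the scale and absorb the change into the law of $U$. Put

$$q=2(\log n)^{1/2},\qquad t=\frac{\log q}{64q},\qquad\varepsilon=t^{m+1}.$$

Let $\eta$ be a smooth probability density supported in $[1,2]$, and let $\eta_t(s)=\eta(s/t)/t$. Write $\widehat k(x)=\int_0^\infty e^{-sx}k(s)\,ds$ for the Laplace transform, and set

$$\xi=\varepsilon\widehat{\eta_t},\qquad S(x)=x+\xi(\max(x,-3q)).$$

On $[-3q,\infty)$ both $\xi$ and $\xi'$ are uniformly $o(1)$. So $S$ is an increasing homeomorphism of $\mathbb R$ with slope $1+o(1)$, and $S(0)=\varepsilon$.

For real $a$ define

$$\beta_a=-\varepsilon\eta_t'+a\varepsilon\eta_t-\tfrac12\varepsilon^2\eta_t*\eta_t,\qquad\chi(s)=-\varepsilon s\eta_t(s),$$

$$e_a=\sum_{i\ge1}\beta_a^{*i}/i!,\qquad k_a=\chi+e_a+\chi*e_a .$$

Then $\widehat{\beta_a}=-(x-a)\xi-\xi^2/2$ and $\widehat\chi=\xi'$. Consequently

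$$\phi(S(x)-a)S'(x)=\phi(x-a)\{1+\widehat{k_a}(x)\},\qquad x>-3q. \tag{5.13}$$

The norm $\|k\|=\int e^{4qs}|k(s)|\,ds$ is submultiplicative under convolution. Replace each term of $\beta_a$ and $\chi$ by its absolute value, and $|a|$ by $2q$. The resulting functions are supported in $[t,4t]$, and their norms are $O(\varepsilon q^{5/4})$. This is $o(1)$ because $m\ge1$. Hence there is a function $\bar k$ with $\|\bar k\|=o(1)$ and $|k_a|\le\bar k$ for all $|a|\le2q$.

Let $f=2\phi$ be the half-normal density, and write $\mu=\mu(w)$. Define

$$f_w(u)=f(u)\Big\{1+\int_0^ue^{(2u-\mu)s-s^2}k_{\mu-u+s}(s)\,ds\Big\},\qquad0\le u\le q,$$

and $f_w=0$ elsewhere. The integral is at most $\|\bar k\|$ in modulus. So $f/2\le f_w\le2f$ on $[0,q]$ for large $n$.

Substituting $u=v+s$ and writing $a=\mu-v$, we find

$$p_w(x):=\int_0^qf_w(u)\phi(x-\mu+u)\,du=\int_0^qf(v)\phi(x-a)\Big\{1+\int_0^{q-v}e^{-sx}k_a(s)\,ds\Big\}dv .$$

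Under $\theta_*$, the conditional density of $S^{-1}(\log Y)$ is

$$p_w^*(x)=\int_0^\infty f(v)\phi(S(x)-a)S'(x)\,dv .$$

We compare the two in $L^1$. The range $v>q$ contributes $O(e^{-q^2/2})$. So does the range $x\le-3q$ with $u,v\le q$.

On the remaining range, (5.13) shows that the only difference is the omitted integral over $s>q-v$. Its modulus is at most $e^{-q(q-v)}$, and $f(v)e^{-q(q-v)}\le e^{-q^2/2}$ for $v\le q$. Hence, uniformly in $w$,

$$\|p_w-p_w^*\|_1=O(qe^{-q^2/2})=o(1/n).$$

In particular $\int f_w=1+o(1/n)$.

Let $\theta_n$ have $\Lambda=S^{-1}\circ\log$, $\sigma\equiv1$, the same function $\mu$, and inefficiency densities $f_w/\int f_w$. The total variation distance between the two laws of the sample tends to zero. The two frontiers at $w_0$ are $1$ and $e^{S(0)}=e^\varepsilon$, and $\varepsilon$ has the order of $s_n$. The claim about estimators follows. It also holds on the latent scales, because $S$ has slope $1+o(1)$.

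It remains to check (A2). The mean and the value at zero are controlled by $f/2\le f_w\le2f$. For bounded $a$ and $i,j\le m$ we have

$$\sup_s|\partial_s^i\partial_a^jk_a(s)|\le C\varepsilon t^{-i-2}.$$

To see this, place the $s$-derivatives and the supremum norm on one factor of each convolution, and use $L^1$ norms for the other factors.

Now differentiate the integral in $f_w$ at most $m$ times on $[0,1]$. The terms that remain under the integral sign contain no $s$-derivative of $k_a$, and the boundary terms contain at most $m-1$. All terms are therefore $O(\varepsilon t^{-m-1})=O(1)$. So $\theta_*$ and, for large $n$, $\theta_n$ belong to $\Theta$ if $B$ is large enough. □

**Proof of Theorem 3.5 b).** Let $\tilde\theta=\theta_*$, and let $\theta\in\Theta$ satisfy $\max_j\|F_j-\tilde F_j\|_\infty\le e^{-L}$. It suffices to prove that

$$|\log\tau^\theta(w_0)|\le C(\ell^3L^{-1/2})^{m+1}. \tag{5.14}$$

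Indeed, as in the proof of Theorem 3.4, with probability tending to one this applies with $L=\kappa\log n$ to $\widehat\theta$. In case (i) it also applies to every structure that enters $J_n$.

We keep the notation and Steps 1 and 2 of the proof of Theorem 3.3, but now take $R=L^{1/2}/\ell$ and $\rho=R/\ell^2$. Write $\mu=\tilde\mu_1$. We shall approximate $S$ by a function that is holomorphic in a whole disc of radius $R$.

By (4.1), $\pi\tilde G_j'(\zeta)^2/\tilde G_j(\zeta)=e^{-(\zeta-\tilde\mu_j)^2/2}$. Define the meromorphic functions

$$K_j=\frac{\pi (G_j')^2}{G_j},\qquad\varphi=e^{\mu^2/2}\frac{K_1}{K_0},\qquad a=\frac{\varphi'}{\mu\varphi},\qquad S^*=\frac1a\Big(\frac{2a'}a-\frac{K_0'}{K_0}\Big).$$

If $r_0$ is small, then $|G_j|$ and $|G_j'|$ are at least $e^{-CR^2}$ on $\mathcal U$. By (5.7), on $\mathcal U$,

$$K_0=(S')^2e^{-S^2/2},\qquad\varphi=e^{\mu S}\{1+O(e^{-cL})\}. \tag{5.15}$$

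On the disc $|z-R/2|\le R/4$ we have $S'=1+o(1)$. By Cauchy's estimates, $a-S'$, $S^*-S$ and $\Omega:=(S^*)'-a$ are all $O(e^{-cL})$ for $|z-R/2|\le R/8$.

The function $Q=a(G_0G_1G_0'G_1')^2$ is a polynomial in the $G_j$ and their derivatives. So are $Q^k\varphi$ and $Q^k\Omega$, for a fixed $k$. These three functions are entire and at most $e^{CR^2}$ in modulus for $|z|\le20R$. Moreover $|Q(R/2)|\ge e^{-CR^2}$.

By the three circles theorem, $|Q^k\Omega|\le e^{-cL}$ for $|z|\le4R$. By Jensen's formula, $Q$ has at most $CR^2$ zeros in $|z|\le8R$. They include all zeros and poles of $\varphi$ in that disc, whose total multiplicity is also $O(R^2)$.

Put $\delta=R^{-m-6}$. Divide $Q$ by its Blaschke product in $|z|<8R$ and apply Harnack's inequality to the quotient. This gives $|Q(z)|\ge e^{-C\ell R^2}$ whenever $|z|\le4R$ and $z$ is at distance at least $\delta$ from the zeros. Since $\ell R^2=o(L)$, at all such points

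$$|\Omega|\le e^{-cL},\qquad|\varphi|\le e^{C\ell R^2}. \tag{5.16}$$

Form the union of the discs of radius $\delta$ around the zeros of $Q$, and consider the components that meet $\{|z|\le3R\}$. Each has diameter and perimeter $O(R^2\delta)$. Integrate $\varphi'/\varphi=\mu(S^*)'-\mu\Omega$ over the boundary of such a component. The first term contributes zero, and the second is negligible by (5.16). So the component contains as many zeros as poles of $\varphi$.

Pair these zeros $\alpha_i$ and poles $\beta_i$ within each component, and put

$$\Pi(z)=\prod_i\frac{z-\alpha_i}{z-\beta_i}.$$

At distance at least $c/R$ from all these points, $\Pi=1+O(R^5\delta)=1+O(R^{-m-1})$.

The function $\varphi/\Pi$ has no zeros or poles in $|z|<3R$. It can thus be written as $e^{\mu S_0}$ with $S_0$ holomorphic. By (5.15), the branch can be chosen so that

$$S_0=S+O(R^{-m-1})\quad\text{on }[-B,R]. \tag{5.17}$$

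Some circle $|z|=R'$ with $2R<R'<3R$ stays at distance $c/R$ from the zeros of $Q$. On it, $\operatorname{Re}(\mu S_0)\le C\ell R^2$ by (5.16). The Borel–Carathéodory inequality then gives $|S_0|\le R^3$ for $|z|\le R$.

Finally, apply the two-constants theorem to $\Psi_k(z,S_0(z))$ in the disc $|z|<R$ slit along $[\rho,R]$. This function is bounded by a fixed power of $R$. Seen from $[-B,B]$, the outer circle has harmonic measure at most $C(\rho/R)^{1/2}=C/\ell$. By (5.17), replacing $S_0$ by $S$ changes $\Psi_k$ by $O(R^{k-m-1})$ on $[-B,R]$.

Hence (5.12) holds with the present $\rho$. The induction of Step 6 gives $|S(0)|\le C\rho^{-m-1}$. Since $\log\tau^\theta(w_0)=S^\circ(0)$, (5.6) yields (5.14). □
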